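\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calW}{\mathcal{W}}

\title{Goodness of fit for long-range dependent sequences:\\
two parameters suffice, but the empirical process does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the marginal distribution of a long-range
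dependent linear process can be estimated and tested when neither the
coefficients nor the innovation law are known. However strong the memory,
at most two parameters are slow. Cumulants of order three and higher can be
estimated at the rate $n^{-1/2}$, and so can the whole distribution function
once its mean and variance are given. This leads to a test for an arbitrary
null family, and to matching lower bounds. We also prove that procedures
based on the empirical distribution function alone cannot achieve this. For
example, with covariance decay exponent $D<1/3$, the minimax separation rate
for testing normality is $n^{-1/2}$, but it is $n^{-3D/2}$ among tests that
ignore the order of the observations.
\end{abstract}

\noindent{\bf Short title:} Optimal goodness of fit under LRD

\section{Introduction and statement of results}

Suppose that we observe $Y_1,\ldots,Y_n$ from the linear process
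\begin{equation}\label{model}
Y_t=\mu+X_t,\qquad X_t=\sum_{k=0}^\infty c_k\epsilon_{t-k},
\end{equation}
where the $\epsilon_t$, $t\in\Z$, are i.i.d.\ with mean zero and variance
one. If $c_k$ behaves like $k^{-\beta}$ with $\beta\in(1/2,1)$, then the
covariances decay like $k^{-D}$, where $D=2\beta-1$, and the process is
long-range dependent (LRD). Let $F$ be the distribution function of $Y_1$
and $F_n$ the empirical distribution function. Denote their $r$th cumulants
by $\kappa_r$ and $k_{n,r}$. Put
\[
a_{n,r}=\Big(\frac1n\sum_{h=1}^n h^{-rD}\Big)^{1/2}\asymp
\begin{cases}
n^{-rD/2},& rD<1,\\
(n^{-1}\log n)^{1/2},& rD=1,\\
n^{-1/2},& rD>1.
\end{cases}
\]
By the reduction principle (\cite{DT}, \cite{HH}, \cite{Wu}), $F_n-F$ has an
expansion in which the derivative $F^{(r)}$ is multiplied by a random
variable of order $a_{n,r}$. Every $r<1/D$ contributes a term larger than
$n^{-1/2}$, and the number of such terms is unbounded as
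$\beta\downarrow1/2$.

Kulik \cite{Kulik} showed that fitting a location parameter removes the
first term. The Kolmogorov--Smirnov distance then has order $n^{-D}$ if
$\beta<3/4$ and $n^{-1/2}$ if $\beta>3/4$. For Gaussian data, fitting
location and scale removes two terms and gives the order $n^{-1/2}$ if
$\beta>2/3$; see \cite{BG}. Related statistics are studied in \cite{Ho},
\cite{KS} and \cite{KMS}, and the slow convergence of sample skewness and
kurtosis in \cite{Bou}. Root-$n$ estimators of the marginal law that exploit
the structure (\ref{model}) are given in \cite{SW1} and \cite{SW2}, for
invertible processes with summable coefficients.

The LRD results just quoted concern particular statistics. They leave open
how many parameters one has to give up in order to recover the rate
$n^{-1/2}$, and whether the remaining slow terms reflect a lack of
information in the data or a defect of $F_n$. We answer both questions. Two
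parameters suffice for every $\beta$. They are the location and the variance
of an additive Gaussian component, and both are needed if $\beta<3/4$. All
the terms with $r\ge3$ can be removed, but only by using the time order of
the observations.

The reason for the break between $r=2$ and $r=3$ is as follows. For $r\ge2$
we have $\kappa_r=\kappa_r(\epsilon_0)\sum_kc_k^r$. A sample of size $n$
cannot determine the coefficients with $k>n$, and their contribution to
$\kappa_r$ is of order $n^{1-r\beta}$. This equals $n^{-D}$ for $r=2$, but it
is $o(n^{-1/2})$ for all $r\ge3$ and all $\beta>1/2$.

Our upper bounds rest on a Lipschitz inequality that controls $\kappa_r$ by
quantities which are not affected by long memory (Proposition
\ref{stability}). Identifying a non-Gaussian filter from higher-order
cumulants is a classical idea \cite{LR}. So is the observation that a nearly
maximal standardized cumulant forces a filter to be nearly an impulse
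(\cite{Don}, \cite{ShW}). What we need here is a bound that stays uniform as
the innovations approach the normal law, where identification fails. The
lower bound for arbitrary tests perturbs the lowest frequencies, in the
spirit of \cite{GRS}. The lower bound for $F_n$ combines the Hungarian
construction \cite{KMT}, an inequality of Han and Niles-Weed for permutation
mixtures \cite{HNW}, moment matching for Gaussian mixtures (see \cite{WY}),
and a theorem of Nourdin, Nualart and Poly \cite{NNP}.

We now fix the assumptions. Let $\beta\in(1/2,1)$, let $p\ge3$ be an integer
with $(p+1)D>1$, and let $K$ be an integer. We take $K$ larger than a
constant depending on $p$, so that the examples used for lower bounds are
admissible. Let $\calP$ be the class of all processes (\ref{model}), with any
$\mu\in\R$, such that
\begin{itemize}
\item[(A1)] $c_k\to0$ and $\sum_{j\ge k}|c_j-c_{j+1}|\le K(1+k)^{-\beta}$ for
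all $k\ge0$;
\item[(A2)] $\E|\epsilon_0|^{2p+2}\le K$;
\item[(A3)] $|\E\exp(iu\sum_{k<K}c_k\epsilon_k)|\le K(1+|u|)^{-p-2}$ for all
$u\in\R$.
\end{itemize}
Let $\calM$ be the set of their marginal distribution functions. We assume
neither invertibility nor a parametric form. With a suitable $K$, (A1) holds
for FARIMA coefficients with fractional parameter at most $1-\beta$. It also
holds for every eventually monotone sequence that is regularly varying with
index less than $-\beta$. For such long-memory coefficients, (A3) holds with
a suitable $K$ as soon as the characteristic function of $\epsilon_0$ decays
like some negative power. Throughout, $\|\cdot\|$ is the supremum norm and
$\dist$ the corresponding distance. All $O_P$ and $o_P$ statements are
uniform over $\calP$.

\begin{thm}\label{thm-cum}
For $3\le r\le p$ there is an estimator $\hat\kappa_r$ such that
$\hat\kappa_r-\kappa_r=O_P(n^{-1/2})$.
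\end{thm}

We use these estimators to correct $F_n$. Put $\tau=n^{-1/(2p+2)}$, and fix
an even function $\chi\in C_c^\infty(\R)$ that equals $1$ near $0$. For
$d\in\R^p$ let $\nu_d$ be the signed measure with
\[
\int e^{iux}\nu_d(dx)=\chi(\tau u)\exp\Big(\sum_{r=1}^p d_r\frac{(iu)^r}{r!}\Big).
\]
It has mass one and cumulants $d_1,\ldots,d_p$. For a bounded function $G$
define
\[
G^{m,v}=G*\nu_{(m,v,0,\ldots,0)},\qquad\text{and put}\qquad
\hat F_n=F_n*\nu_{(0,0,\hat\kappa_3-k_{n,3},\ldots,\hat\kappa_p-k_{n,p})}.
\]
If $G\in\calM$, $|m|\le\tau$ and $0\le v\le\tau^2$, then $G^{m,v}$ equals
$G*N(m,v)$ up to $O(n^{-1/2})$, by Lemma \ref{kernel} below. A negative $v$
corresponds to removing a Gaussian component.

\begin{thm}\label{thm-two}
We have
\begin{equation}\label{two1}
\big\|\hat F_n-F^{\,k_{n,1}-\kappa_1,\;k_{n,2}-\kappa_2}\big\|=O_P(n^{-1/2}).
\end{equation}
Moreover, uniformly in $|x_1-\kappa_1|\le\tau$ and $|x_2-\kappa_2|\le\tau^2$,
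\begin{equation}\label{two2}
\big\|\hat F_n^{\,x_1-k_{n,1},\;x_2-k_{n,2}}-F\big\|
\le C\big(|x_1-\kappa_1|+|x_2-\kappa_2|\big)+O_P(n^{-1/2}).
\end{equation}
In particular, if the mean and the variance are known, then $F$ can be
estimated at the rate $n^{-1/2}$.
\end{thm}

Lower bounds for testing require a null process whose memory is as long as
(A1) permits. Call $P_0\in\calP$ \emph{regular} if
\begin{itemize}
\item (A1) holds with $K/2$ in place of $K$, and $\liminf_k k^\beta c_k>0$;
\item $c_0\ne0$, and the power series
$\{(1-z)\sum_kc_kz^k\}^{-1}=\sum_j\pi_jz^j$ has $\pi_j=O(j^{\beta-1})$;
\item $\epsilon_0$ has a density with finite Fisher information for location.
\end{itemize}
For large $K$, the first two conditions hold for every causal invertible
FARIMA filter with fractional parameter $1-\beta$.

\begin{thm}\label{thm-test}
Let $\alpha\in(0,1/2)$.
\begin{itemize}
\item[(i)] There is a constant $L$ with the following property. For every set
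$\calF$ of distribution functions and all large $n$, some test of
$F\in\calF$ has level $\alpha$ over $\calP$, and has power at least
$1-\alpha$ at each $P\in\calP$ whose marginal is at distance more than
$Ln^{-1/2}$ from
\[
\big\{G^{m,v}:\ G\in\calF\cap\calM,\ |m|\le La_{n,1},\ |v|\le La_{n,2}\big\}.
\]
\item[(ii)] Let $P_0$ be regular, with marginal $G$. There is $\delta>0$ with
the following property for large $n$. Let $|m|\le\delta a_{n,1}$ and
$|v|\le\delta a_{n,2}$, with $v=0$ if $\beta=3/4$. Then there is $P\in\calP$
whose marginal satisfies $\|F-G^{m,v}\|\le Cn^{-1/2}$, and such that the laws
of $(Y_1,\ldots,Y_n)$ under $P$ and $P_0$ are within $\alpha$ in total
variation. The means of $F$ and $G$ differ by $m$. If $\beta<3/4$, their
variances differ by $v$.
\end{itemize}
\end{thm}

We say that $\calF$ has \emph{separation rate} $\varepsilon_n$ if for every
$\alpha\in(0,1/2)$ there are $0<\delta<L$ such that, for large $n$, some test
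of level $\alpha$ has power at least $1-\alpha$ at all $P\in\calP$ with
$\dist(F,\calF)\ge L\varepsilon_n$, and no test achieves this with $\delta$
in place of $L$.

\begin{cor}\label{cor-rates}
Let $G$ be the marginal of a regular process.
\begin{itemize}
\item[(a)] The simple hypothesis $\{G\}$ has separation rate $n^{-D/2}$.
\item[(b)] Let $\beta<3/4$. The location family of $G$ has separation rate
$n^{-D}$. So does its location-scale family, unless $G$ is normal.
\item[(c)] The normal family has separation rate $n^{-1/2}$, for every
$\beta$.
\end{itemize}
\end{cor}

For location families the rate in (b) is attained by the statistic of
\cite{Kulik} with the sample mean, which is therefore minimax rate optimal.
The test of Theorem \ref{thm-test} attains this rate as well, and it detects
deviations of order $n^{-1/2}$ away from the two exceptional directions.

Finally, we ask what can be done with $F_n$ alone. Call a procedure
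\emph{symmetric} if it depends on the data only through $F_n$. This covers
the Kolmogorov--Smirnov, Cram\'er--von Mises and Anderson--Darling
statistics, with any number of parameters fitted by $M$-, $L$- or minimum
distance estimators. It also covers the Shapiro--Wilk and Jarque--Bera
statistics.

\begin{thm}\label{thm-sym}
Let $3\le r<1/D$ and $\alpha>0$. There are $\delta>0$ and, for large $n$,
processes $P_n,P_n'\in\calP$ with the same coefficients such that:
\begin{itemize}
\item $P_n$ is Gaussian, and the two marginals have the same cumulants of all
orders less than $r$;
\item the marginal of $P_n'$ has $|\kappa_r|\ge\delta n^{-rD/2}$, and is at
distance at least $\delta n^{-rD/2}$ from every normal law;
\item the laws of $F_n$ under $P_n$ and $P_n'$ are within $\alpha$ in total
variation.
\end{itemize}
\end{thm}

\begin{cor}\label{cor-sym}
Let $3\le r<1/D$. No symmetric estimator of $\kappa_r$, or of $F$, has error
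$o_P(n^{-rD/2})$, even if $\kappa_1,\ldots,\kappa_{r-1}$ and all the
coefficients $c_k$ are known. The sample cumulant $k_{n,r}$ is rate optimal
among symmetric estimators. If $\beta<2/3$ and only symmetric tests are
allowed, then the normal family has separation rate $n^{-3D/2}$.
\end{cor}

\begin{ex}
Take $\beta=0.55$, which corresponds to the fractional parameter $0.45$. Nine
terms in the expansion of $F_n-F$ are polynomially larger than $n^{-1/2}$.
The best symmetric estimator of $\kappa_3$ and the best symmetric test of
normality have rate $n^{-0.15}$. With the time order, both rates become
$n^{-1/2}$.
\end{ex}

Our results concern rates, and we do not derive limit laws. The procedures
depend on $\beta$, $p$ and $K$, and $\hat\kappa_r$ is a minimum distance
estimator whose computation we do not discuss. Condition (A1) asks for more
regularity than regular variation alone. At $\beta=3/4$, Theorem
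\ref{thm-test} does not decide whether the factor $(\log n)^{1/2}$ in
$a_{n,2}$ is necessary.

Constants $C$ may change from line to line. They may depend on $\beta$, $p$,
$K$, $\chi$, $\alpha$ and on objects that have been fixed, but not on $n$ or
on the varying $P\in\calP$. We write $\|\cdot\|_q$ for the $L^q$ norm of a
random variable, $|\cdot|_q$ for the $\ell^q$ norm of a sequence, and
$\varphi,\Phi$ for the standard normal density and distribution function. We
set $c_k=0$ for $k<0$ and $\calG_t=\sigma(\epsilon_s:s\le t)$.

\section{Proofs}

By (A1), $|c_k|\le K(1+k)^{-\beta}$. Call a distribution function
\emph{smooth} if it has continuous derivatives up to order $p+1$, all bounded
by $C$. By (A3) and Fourier inversion, the law of
$\sum_{k<K}c_k\epsilon_k$ is smooth, and hence so is every member of $\calM$.
The bound on the density also gives $\sum_kc_k^2\ge1/C$.

Call a signed measure $\nu$ of mass one \emph{narrow} if
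$\int(1+|x|/\tau)^{p+1}|\nu|(dx)\le C$. Its moments are denoted by
$m_j(\nu)$, and its first $p$ cumulants are defined from them in the usual
way.

\begin{lem}\label{kernel}
Let $W$ be smooth and let $\nu,\nu'$ be narrow.
\begin{itemize}
\item[(i)] $\nu*\nu'$ is narrow, and $\|R*\nu\|\le C\|R\|$ for bounded $R$.
\item[(ii)] $\|W*\nu-\sum_{j=0}^p(-1)^jm_j(\nu)W^{(j)}/j!\|\le Cn^{-1/2}$.
\item[(iii)] If the first $p$ cumulants of $\nu$ and $\nu'$ differ by at most
$\eta$, then $\|W*\nu-W*\nu'\|\le C(\eta+n^{-1/2})$.
\item[(iv)] If $|d_r|\le C\tau^r$ for all $r\le p$, then $\nu_d$ is narrow.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is immediate. Part (ii) is Taylor's formula, since
$\tau^{p+1}=n^{-1/2}$. It implies (iii), because the moments are polynomials
in the cumulants, which are bounded. For (iv), the image of $\nu_d$ under
$x\mapsto x/\tau$ has Fourier transform
$\chi(u)\exp(\sum_r d_r\tau^{-r}(iu)^r/r!)$. These functions form a bounded
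subset of the Schwartz space, and so do their inverse transforms.
\end{proof}

We need a version of the reduction principle that is uniform over $\calP$ and
is expressed in terms of cumulants, so we give a proof. The next lemma uses
only (A2) and $|c_k|\le K(1+k)^{-\beta}$.

\begin{lem}\label{rank}
Let $g\in C^{p+1}(\R;\mathbb{C})$ satisfy $|g^{(j)}(x)|\le M(1+|x|)^{p+1-j}$
for $0\le j\le p+1$. Let $1\le q\le p+1$, and assume that
$\E g^{(j)}(X_0)=0$ for $0\le j<q$. Then
$\|n^{-1}\sum_{t=1}^ng(X_t)\|_2\le CMa_{n,q}$.
\end{lem}

\begin{proof}
Let $\E_s$ integrate out $\epsilon_s$, and put
$\Delta_S=\prod_{s\in S}(I-\E_s)$ for finite $S\subset\Z$. The Hoeffding
decomposition is $g(X_t)=\sum_Sg_{t,S}$, where
$g_{t,S}=\E(\Delta_Sg(X_t)\mid\epsilon_s,s\in S)$. Terms with different $S$
are orthogonal, and $\Delta_Tg(X_t)=\sum_{S\supset T}g_{t,S}$.

Let $|S|=j$, $1\le j\le q$, and let $(\epsilon_s')$ be an independent copy of
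the innovations. Put $X_t^S=\sum_{s\notin S}c_{t-s}\epsilon_s$ and
$y_u=\sum_{s\in S}c_{t-s}(u_s\epsilon_s+(1-u_s)\epsilon'_s)$. Then
\[
\Delta_Sg(X_t)=\E'\Big[\prod_{s\in S}c_{t-s}(\epsilon_s-\epsilon_s')
\int_{[0,1]^S}g^{(j)}(X_t^S+y_u)\,du\Big],
\]
where $\E'$ integrates out the copy. H\"older's inequality and (A2) give
\[
\|\Delta_Sg(X_t)\|_2\le CM\prod_{s\in S}|c_{t-s}|.
\]
If $j<q$, we subtract $\E g^{(j)}(X_t)=0$ and use the mean value theorem. For
fixed $y$ this gives
$|\E g^{(j)}(X_t^S+y)|\le CM(|y|+\sum_{s\in S}|c_{t-s}|)(1+|y|)^{p-j}$. Hence
\[
\|g_{t,S}\|_2\le CM\prod_{s\in S}|c_{t-s}|\sum_{s\in S}|c_{t-s}|,
\qquad |S|<q.
\]
For $h\ge0$ put $\rho_{ij}=\sum_k|c_k|^i|c_{k+h}|^j$. Every $S$ with
$|S|\ge q$ contains a set $T$ of size $q$. By the Cauchy--Schwarz inequality,
\begin{align*}
|\E g(X_0)\overline{g(X_h)}|
&\le\sum_{1\le|S|<q}\|g_{0,S}\|_2\|g_{h,S}\|_2
+\sum_{|T|=q}\|\Delta_Tg(X_0)\|_2\|\Delta_Tg(X_h)\|_2\\
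&\le CM^2(\rho_{22}+\rho_{12}\rho_{21}+\rho_{11}^q).
\end{align*}
Here $\rho_{11}\le C(1+h)^{-D}$, while $\rho_{12},\rho_{21}\le C(1+h)^{-\beta}$
and $\rho_{22}\le C(1+h)^{-2\beta}$. Since $2\beta>1$, summing over $h$ proves
the lemma.
\end{proof}

\begin{prop}\label{reduction}
Let $e=(e_1,\ldots,e_p)$, where $e_r=k_{n,r}-\kappa_r$. Then
\[
e_r=O_P(a_{n,r})=o_P(\tau^r),\qquad \|F_n-F*\nu_e\|=O_P(n^{-1/2}).
\]
\end{prop}

\begin{proof}
We may take $\mu=0$. The Appell polynomials of a random variable $X$ are
defined by the formal identity
$\sum_jA_j^X(x)z^j/j!=e^{zx}/\E e^{zX}$ modulo $z^{p+1}$. They satisfy
$(A_j^X)'=jA_{j-1}^X$ and $\E A_j^X(X)=0$ for $j\ge1$. Put
$\bar A_j^X=n^{-1}\sum_tA_j^X(X_t)$. Averaging the defining identity shows
that the $\bar A_j^X$ are the moments corresponding to the cumulants $e$, that
is, $\bar A_j^X=m_j(\nu_e)$.

Lemma \ref{rank} gives $\bar A_j^X=O_P(a_{n,j})$. Chebyshev's sum inequality
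gives $a_{n,i}a_{n,j}\le a_{n,i+j}$. Expressing cumulants through moments, we
obtain $e_r=O_P(a_{n,r})$. Also $a_{n,r}=o(\tau^r)$ for $r\le p$, because
$(p+1)D>1$. By Lemma \ref{kernel}, it remains to prove that
\begin{equation}\label{HHexp}
\Big\|F_n-\sum_{j=0}^p(-1)^j\bar A_j^XF^{(j)}/j!\Big\|=O_P(n^{-1/2}).
\end{equation}

Write $X_t=U_t+V_t$ with $U_t=\sum_{k<K}c_k\epsilon_{t-k}$. Let $F_U$ be the
distribution function of $U_t$, and let $\phi_U,\phi_V$ be the characteristic
functions of $U_t,V_t$. Put $\tilde F_n(x)=n^{-1}\sum_tF_U(x-V_t)$.

Split the indices $t$ into residue classes modulo $K$. Then
$n(F_n-\tilde F_n)$ is a sum of $K$ processes $M(x)$, each of which is a sum
of martingale differences. First,
\[
\sum_{x\in\Z}\E M(x)^2\le n\sum_{x\in\Z}F(x)(1-F(x))\le Cn.
\]
Next, $P(X_t\in I\mid\calG_{t-K})\le C|I|$ for every interval $I$. By the
Burkholder--Rosenthal inequality, the increment of $M$ over $I$ satisfies
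$\E M(I)^4\le C(n^2|I|+n)P(X_0\in I)$. Summing over the dyadic intervals of
length $2^{-j}$ gives
\[
\big\|\max_{|I|=2^{-j}}|M(I)|\big\|_4\le C(n^{1/2}2^{-j/4}+n^{1/4}).
\]
Add these bounds over $j\le J=\lceil\log_2\sqrt n\rceil$. The supremum of
$|M|$ over $2^{-J}\Z$ is therefore $O_P(\sqrt n)$. The indicators are monotone
and $F_U$ is Lipschitz, so passing from this grid to $\R$ costs at most
$Cn2^{-J}$. Thus $\|F_n-\tilde F_n\|=O_P(n^{-1/2})$.

Now put $g_u(y)=e^{iuy}-\phi_V(u)\sum_{j=0}^p(iu)^jA_j^V(y)/j!$. Lemma
\ref{rank} applies to $g_u$ and the process $V_t$, with $q=p+1$ and
$M=C|u|(1+|u|)^p$. By Fourier inversion and (A3),
\[
\E\Big\|\tilde F_n-\sum_{j=0}^p(-1)^j\bar A_j^VF^{(j)}/j!\Big\|
\le\int\frac{|\phi_U(u)|}{|u|}\Big\|\frac1n\sum_{t=1}^ng_u(V_t)\Big\|_2du
\le Cn^{-1/2}.
\]
Finally, $A_j^X(X_t)=\sum_i\binom jiA_i^U(U_t)A_{j-i}^V(V_t)$, so
$\E(A_j^X(X_t)\mid\calG_{t-K})=A_j^V(V_t)$. The variables
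$A_j^X(X_t)-A_j^V(V_t)$ are thus centered and uncorrelated at lags $K$ and
larger. Hence $\bar A_j^X-\bar A_j^V=O_P(n^{-1/2})$, and (\ref{HHexp})
follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-cum}}

Fix $3\le r\le p$ and $\gamma\in(1,2\beta)$. Let $\lambda$ be the $r$th
cumulant of $\epsilon_0$, so that $|\lambda|\le C$ and
$\kappa_r=\lambda\sum_kc_k^r$. Sequences are indexed by $\Z$, and their
products and powers are taken termwise. We write $\iota$ for the unit impulse
at $0$, and $(x\star y)_h=\sum_kx_{k+h}y_k$.

A \emph{contrast} is a finitely supported real sequence $w$ with
$\sum_jw_j=0$. It defines the observable process
\[
Z_t=\sum_jw_jY_{t-j}=\sum_kb_k\epsilon_{t-k},\qquad b=w*c.
\]
The sequences $b$ obtained in this way are exactly the finite linear
combinations of translates of $(c_k-c_{k-1})_k$. By (A1), and then by
summation over dyadic blocks,
\begin{equation}\label{btail}
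\sum_{|k|\ge l}|b_k|\le C_w(1+l)^{-\beta},\qquad
\sum_kb_k^2(1+|k|)^\gamma\le C_w.
\end{equation}

For every $\eta>0$ there is a finite set $\calW$ of contrasts such that
\begin{equation}\label{net}
\min_{w\in\calW}|w*c-\iota|_2<\eta\qquad\text{for all }P\in\calP.
\end{equation}
Indeed, the closure in $\ell^2$ of the admissible sequences $c$ is compact,
and it consists of nonzero one-sided sequences. For each of them, the Fourier
series of $(c_k-c_{k-1})_k$ is a nonzero element of the Hardy space $H^2$. It
is therefore nonzero almost everywhere, so the translates of
$(c_k-c_{k-1})_k$ span a dense subspace of $\ell^2(\Z)$. Hence the open sets
$\{c:|w*c-\iota|_2<\eta\}$ cover the compact set, and (\ref{net}) follows.

We fix a small $\eta$, depending only on $r$ and specified below, and a
corresponding $\calW$. For $w\in\calW$ put
\[
\sigma_w^2=\Var Z_0=|b|_2^2,\qquad
g_w(h)={\rm cum}(Y_h,\underbrace{Z_0,\ldots,Z_0}_{r-1})
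=\lambda\,(c\star b^{r-1})_h.
\]
Regard $\Theta(P)=(\sigma_w^2,g_w)_{w\in\calW}$ as an element of the
separable space with norm
\[
|\Theta|_*=\max_{w\in\calW}\Big\{|\sigma_w^2|+
\Big(\sum_hg_w(h)^2(1+|h|)^{-\gamma}\Big)^{1/2}\Big\}.
\]

\begin{lem}\label{observables}
There is an estimator $\hat\Theta$ with
$|\hat\Theta-\Theta(P)|_*=O_P(n^{-1/2})$.
\end{lem}

\begin{proof}
For a function $\xi$ of the innovations, let $\xi^{(s)}$ be obtained by
replacing $\epsilon_s$ with $\epsilon_s'$. The martingale differences of
$\xi$ are $\E(\xi-\xi^{(s)}\mid\calG_s)$. Hence the inequalities of
Burkholder and Minkowski give
\begin{equation}\label{ES}
\|\xi-\E\xi\|_q^2\le C_q\sum_s\|\xi-\xi^{(s)}\|_q^2,\qquad q\ge2.
\end{equation}
Fix $w\in\calW$ and $1\le j\le r-1$. Put $\zeta_t=Z_t^j-\E Z_t^j$ and
$q=2p/(p-1)$. Since $jq\le2p$, we have
$\|\zeta_t-\zeta_t^{(s)}\|_q\le C|b_{t-s}|$. By (\ref{ES}) and
$|b|_1\le C$, every finitely supported sequence $x$ satisfies
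\begin{equation}\label{short}
\Big\|\sum_tx_t\zeta_t\Big\|_q\le C|x|_2.
\end{equation}

Let $I=\{t:n/3<t\le2n/3\}$ and $|h|\le n/3$. For large $n$, both $Z_t$ and
$Y_{t+h}$ are observed when $t\in I$. By (\ref{short}), the sample moments of
$Z$ over $I$, up to order $r-1$, have errors $O_P(n^{-1/2})$. In particular
this estimates $\sigma_w^2$. For $\xi=\sum_{t\in I}X_{t+h}\zeta_t$ we have
\[
\xi-\xi^{(s)}=(\epsilon_s-\epsilon_s')\sum_{t\in I}c_{t+h-s}\zeta_t
+\sum_{t\in I}X_{t+h}^{(s)}(\zeta_t-\zeta_t^{(s)}).
\]
Since $1/(2p)+1/q=1/2$, H\"older's inequality, (\ref{ES}) and (\ref{short})
give
\[
\Var\,\xi\le C\sum_s\Big\{\sum_{t\in I}c_{t+h-s}^2+
\Big(\sum_{t\in I}|b_{t-s}|\Big)^2\Big\}\le Cn.
\]
By (\ref{short}) again, the product of the averages of $X_{t+h}$ and
$\zeta_t$ over $I$ has $L^2$ norm $O(n^{-1/2})$. So the sample covariance of
$(Y_{t+h},Z_t^j)_{t\in I}$ estimates $\Cov(Y_h,Z_0^j)$ with mean squared error
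at most $C/n$, uniformly in $|h|\le n/3$.

Now $g_w(h)=\Cov(Y_h,A_{r-1}^Z(Z_0))$. This is a linear combination of the
covariances just estimated. Its coefficients do not depend on $h$, and they
are polynomials in the moments of $Z_0$ of order less than $r$. Define
$\hat g_w(h)$ by substituting the sample quantities if $|h|\le n/3$, and as
$0$ otherwise. The weights $(1+|h|)^{-\gamma}$ are summable, so the lags
$|h|\le n/3$ contribute $O_P(1/n)$ to the squared error. The remaining lags
contribute at most $Cn^{-\gamma}|g_w|_2^2\le C/n$, because
$|g_w|_2\le|\lambda|\,|c|_2\,|b^{r-1}|_1$.
\end{proof}

\begin{prop}\label{stability}
For all $P,P'\in\calP$,
\[
|\kappa_r(P)-\kappa_r(P')|\le C\,|\Theta(P)-\Theta(P')|_*.
\]
\end{prop}

\begin{proof}
Primes refer to $P'$. Put $\rho=|\Theta(P)-\Theta(P')|_*$, and assume by
symmetry that $|\lambda'|\le|\lambda|$. In this proof the constants in
$O(\cdot)$ depend only on $r$, whereas $C$ may depend on $\calW$. We always
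have $|\kappa_r-\kappa_r'|\le C|\lambda|$. So it suffices to treat the case
$\rho<\eta_1|\lambda|$, where $\eta_1>0$ is a small constant chosen after
$\calW$.

\emph{Step 1: aligning the two filters.} Choose $w\in\calW$ with
$|b-\iota|_2<\eta$, and put $b'=w*c'$ and $\theta=\lambda'/\lambda\in[-1,1]$.
Note that $(w*g_w)_0=\lambda\sum_kb_k^r$, and similarly for $P'$. Comparing
these two numbers, and also the two variances, we get for small $\eta_1$
\[
|b'|_2=1+O(\eta),\qquad \theta\sum_k(b_k')^r=1+O(\eta).
\]
Since $|\sum_k(b'_k)^r|\le|b'|_\infty^{r-2}|b'|_2^2$ and $r\ge3$, there is an
index $j$ such that
\[
|b_j'|=1+O(\eta),\quad\sum_{k\ne j}(b_k')^2=O(\eta),\quad
|\theta|=1+O(\eta),\quad\theta(b_j')^r>0.
\]
By (\ref{btail}), $|j|\le C$. Put $s={\rm sign}(b_j')|\theta|^{1/r}$, so that
$s^r=\theta$. Define $\tilde c_k=sc'_{k+j}$ and $\tilde b=w*\tilde c$. Then
\[
g_w'=\lambda\,\tilde c\star\tilde b^{r-1},\qquad
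\kappa_r'=\lambda\sum_k\tilde c_k^r,\qquad
|\tilde b-\iota|_2=O(\sqrt\eta).
\]
Moreover $|\tilde c_k|\le C(1+|k|)^{-\beta}$, and $\tilde b$ satisfies
(\ref{btail}) with a larger constant.

\emph{Step 2: weighted norms.} For $H\ge1$ put
\[
\omega_k=(1+|k|/H)^{\gamma/2},\qquad |x|_+=|x\omega|_2,\qquad
|x|_-=|x/\omega|_2.
\]
By convexity, $\omega_k^2-1\le H^{-1}(1+|k|)^\gamma$. So (\ref{btail}) lets us
fix $H$, independently of $P$ and $P'$, such that
\begin{equation}\label{near}
|b-\iota|_++|\tilde b-\iota|_+=O(\sqrt\eta).
\end{equation}
From $1\le\omega_{h+k}\le\omega_h\omega_k$ and Young's inequality we get
\begin{equation}\label{young}
|x\star y|_-\le|x|_-\,|y\omega|_1,\qquad
|x\star(yz)|_-\le|x|_2\,|yz|_1\le|x|_2\,|y|_+\,|z|_-.
\end{equation}

\emph{Step 3: inversion.} Put $z=b-\tilde b$ and
$y=\sum_{i=0}^{r-2}b^i\tilde b^{r-2-i}$, so that
$b^{r-1}-\tilde b^{r-1}=yz$. Since $r\ge3$, (\ref{near}) gives
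\begin{equation}\label{small}
|(b^{r-1}-\iota)\omega|_1=O(\sqrt\eta),\qquad
|y-(r-1)\iota|_+=O(\sqrt\eta).
\end{equation}
The sequence $u=(g_w-g_w')/\lambda$ satisfies $|u|_-\le C\rho/|\lambda|$ and
\begin{equation}\label{ueq}
u=(c-\tilde c)\star b^{r-1}+\tilde c\star(yz).
\end{equation}
Convolving with $w$, we obtain
\[
w*u=z\star b^{r-1}+\tilde b\star(yz)=z+(r-1)z_0\iota+R,
\]
where
\[
R=z\star(b^{r-1}-\iota)+\tilde b\star\big(\{y-(r-1)\iota\}z\big)
+(r-1)z_0(\tilde b-\iota).
\]
By (\ref{near})--(\ref{small}), $|R|_-=O(\sqrt\eta)|z|_-$. Also
$|z+(r-1)z_0\iota|_-\ge|z|_-$. If $\eta$ is small enough in terms of $r$, it
follows that $|z|_-\le2|w*u|_-\le C|u|_-$. Returning to (\ref{ueq}), and using
(\ref{young}) and (\ref{small}) once more,
\[
\tfrac12|c-\tilde c|_-\le|(c-\tilde c)\star b^{r-1}|_-
\le|u|_-+C|z|_-\le C\rho/|\lambda|.
\]
Finally, by the Cauchy--Schwarz inequality,
\[
|\kappa_r-\kappa_r'|\le|\lambda|\sum_k|c_k^r-\tilde c_k^r|
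\le C|\lambda|\,|c-\tilde c|_-
\Big(\sum_k(1+|k|)^{\gamma-2(r-1)\beta}\Big)^{1/2}.
\]
The series converges, since $\gamma-2(r-1)\beta<-2\beta<-1$. The factors
$|\lambda|$ cancel, and the right side is at most $C\rho$.
\end{proof}

To finish the proof of the theorem, choose $P^1,P^2,\ldots\in\calP$ such that
the $\Theta(P^i)$ are dense in $\Theta(\calP)$. Let $\hat P$ be the first
$P^i$ for which $|\hat\Theta-\Theta(P^i)|_*$ is within $n^{-1/2}$ of its
infimum over $i$, and put $\hat\kappa_r=\kappa_r(\hat P)$. Then
\[
|\Theta(\hat P)-\Theta(P)|_*\le2|\hat\Theta-\Theta(P)|_*+n^{-1/2}.
\]
The result follows from Lemma \ref{observables} and Proposition
\ref{stability}.\qed

\subsection{Proof of Theorem \ref{thm-two}}

Write $\hat F_n=F_n*\nu_{\hat d}$. By Theorem \ref{thm-cum} and Proposition
\ref{reduction}, with probability tending to one we have
$|e_r|\le\tau^r$ and $|\hat d_r|\le\tau^r$ for all $r\le p$. On this event
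$\nu_e$ and $\nu_{\hat d}$ are narrow. Hence
\[
\|\hat F_n-F*\nu_e*\nu_{\hat d}\|=O_P(n^{-1/2}).
\]
The narrow measure $\nu_e*\nu_{\hat d}$ has cumulants
$(e_1,e_2,\hat\kappa_3-\kappa_3,\ldots,\hat\kappa_p-\kappa_p)$. Comparing it
with $\nu_{(e_1,e_2,0,\ldots,0)}$ by Lemma \ref{kernel}(iii) gives
(\ref{two1}). A further convolution with the narrow measure
$\nu_{(x_1-k_{n,1},x_2-k_{n,2},0,\ldots,0)}$ changes the first two cumulants
to $x_1-\kappa_1$ and $x_2-\kappa_2$. Comparing the result with the point mass
at $0$ gives (\ref{two2}).\qed

\subsection{Proof of Theorem \ref{thm-test}}

(i) Say that $G\in\calM$ \emph{fits} if
$|k_{n,j}-\kappa_j(G)|<L_0a_{n,j}$ for $j=1,2$, and
\[
\big\|\hat F_n-G^{\,k_{n,1}-\kappa_1(G),\;k_{n,2}-\kappa_2(G)}\big\|
<L_0n^{-1/2}.
\]
By Proposition \ref{reduction} and (\ref{two1}), we can choose $L_0$ so that
the true $F$ fits with probability at least $1-\alpha$, for all $P\in\calP$
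and large $n$. Accept the hypothesis if some $G\in\calF\cap\calM$ fits. By
separability, countably many $G$ suffice, so the test is measurable. It has
level $\alpha$.

Suppose that both $F$ and $G$ fit. Put $m=\kappa_1-\kappa_1(G)$ and
$v=\kappa_2-\kappa_2(G)$. Then $|m|\le2L_0a_{n,1}$, $|v|\le2L_0a_{n,2}$ and
\[
\|F^{e_1,e_2}-G^{e_1+m,\,e_2+v}\|\le2L_0n^{-1/2}.
\]
Convolving with $\nu_{(-e_1,-e_2,0,\ldots,0)}$ and using Lemma \ref{kernel},
we get $\|F-G^{m,v}\|\le Cn^{-1/2}$. So if $L$ is large, the test rejects each
of the stated alternatives whenever $F$ fits.

(ii) Let $\Lambda(x)=(1-|x-2|)_+$. Obtain $P$ from $P_0$ by replacing $\mu$
with $\mu+m$, and $c_k$ with
\[
c_k'=c_k+\theta n^{-\beta}\Lambda(k/n),\qquad|\theta|\le\theta_0.
\]
This adds at most $6|\theta|(1+k)^{-\beta}$ to the sum in (A1), and leaves the
coefficients with $k\le n$ unchanged. So $P\in\calP$ if $\theta_0$ is small
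and $n\ge K$. For $1\le t\le n$, the observation $Y_t$ changes by the
$\calG_0$-measurable amount
\[
y_t=m+\theta n^{-\beta}\sum_k\Lambda(k/n)\epsilon_{t-k}.
\]
Given $\calG_0$, this has the same effect as shifting each $\epsilon_t$,
$1\le t\le n$, by
\[
z_t=\pi_{t-1}y_1+\sum_{j=0}^{t-2}\pi_j(y_{t-j}-y_{t-j-1}),
\]
because $\sum_{k<t}c_kz_{t-k}=y_t$. We have
$\|y_1\|_2\le|m|+C|\theta|n^{-D/2}$ and
$\|y_t-y_{t-1}\|_2\le C|\theta|n^{-1-D/2}$. Therefore
\[
\|z_t\|_2\le C(|m|+|\theta|n^{-D/2})\,t^{\beta-1},\qquad
\sum_{t=1}^n\E z_t^2\le C(\delta+\theta_0)^2.
\]
Since the Fisher information is finite, the squared Hellinger distance
between the laws of $\epsilon_0$ and $\epsilon_0+z$ is at most $Cz^2$. Squared
Hellinger distance is subadditive over products. Averaging over $\calG_0$, we
find that the total variation distance between the two samples is at most
$C(\delta+\theta_0)$. This is at most $\alpha$ for small $\delta$ and
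$\theta_0$.

It remains to choose $\theta$. If $\beta\ge3/4$, then $|v|\le Cn^{-1/2}$ and
we take $\theta=0$. If $\beta<3/4$, the change of variance $v(\theta)$
satisfies
\[
n^Dv(\theta)=\frac{2\theta}n\sum_kn^\beta c_k\Lambda(k/n)+O(\theta^2).
\]
The coefficient of $\theta$ is bounded below by a positive constant. Fix a
small $\theta_0$ and then a small $\delta$. By continuity, $v(\theta)=v$ for
some $|\theta|\le\theta_0$.

Let $W$ be the smooth distribution function of
$\mu+\sum_{k<n}c_k\epsilon_{-k}$. Let $\nu$ and $\nu'$ be the laws of
$\sum_{k\ge n}c_k\epsilon_{-k}$ and $m+\sum_{k\ge n}c_k'\epsilon_{-k}$. These
variables have $L^{p+1}$ norms $O(n^{-D/2})$, so $\nu$ and $\nu'$ are narrow.
Their cumulants of orders $3,\ldots,p$ are $O(n^{1-3\beta})=o(n^{-1/2})$. Now
$F=W*\nu'$ and $G^{m,v}=W*\nu*\nu_{(m,v,0,\ldots,0)}$. Lemma
\ref{kernel}(iii) gives $\|F-G^{m,v}\|\le Cn^{-1/2}$.\qed

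\subsection{Proof of Corollary \ref{cor-rates}}

We start with a transversality remark. Let $G$ be a continuously
differentiable distribution function with location-scale family $\calF$. Let
$J$ be a bounded function that is not of the form $(u_0+u_1x)G'(x)$. Then
\begin{equation}\label{trans}
\liminf_{s\to0}\,\dist(G+sJ,\calF)/|s|>0.
\end{equation}
Otherwise $G(x+u_0+u_1x)-G(x)=sJ(x)+o(s)$ along some sequence of triples
$(s,u_0,u_1)$ with $s\to0$. By the convergence of types theorem,
$(u_0,u_1)\to0$. Divide by $|s|+|u_0|+|u_1|$ and pass to a subsequence. This
gives an identity $(\bar u_0+\bar u_1x)G'(x)=\bar sJ(x)$ with
$(\bar s,\bar u_0,\bar u_1)\ne0$. The assumption on $J$ rules out
$\bar s\ne0$. The case $\bar s=0$ is impossible because $G'>0$ on an interval.
The same argument, with $u_1=0$ throughout, applies to the location family.

For $m$ and $v$ as in Theorem \ref{thm-test}(i), Lemma \ref{kernel}(iii) gives
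\[
\|G^{m,v}-G(\cdot-m)\|\le C(|v|+n^{-1/2}).
\]
The upper bounds in (a) and (b) follow. Likewise Proposition \ref{reduction}
gives $\|F_n-F(\cdot-e_1)\|=O_P(a_{n,2})$. Hence the Kolmogorov--Smirnov
statistic with fitted mean also attains the rate in (b) for the location
family.

The lower bound in (a) follows from Theorem \ref{thm-test}(ii) with
$m=\delta a_{n,1}$ and $v=0$. For (b), take $m=0$ and $v=\delta a_{n,2}$. By
Lemma \ref{kernel}(ii), the alternative has marginal $G+vG''/2+o(v)$. The
equation $G''=(u_0+u_1x)G'$ forces $G$ to be normal and $u_1<0$. So
(\ref{trans}) applies with $J=G''$ in both cases of (b).

For (c), let $\sigma^2\ge1/C$, and write $\Phi_{\mu,\sigma^2}$ for the
distribution function of $N(\mu,\sigma^2)$. Lemma \ref{kernel}(iii), with
$W=\Phi_{\mu,\sigma^2-\tau^2}$, gives
\begin{equation}\label{normal}
\big\|(\Phi_{\mu,\sigma^2})^{m,v}-\Phi_{\mu+m,\sigma^2+v}\big\|\le Cn^{-1/2},
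\qquad|m|\le\tau,\ |v|\le\tau^2.
\end{equation}
Together with Theorem \ref{thm-test}(i), this proves the upper bound. For the
lower bound, take a nonzero $\psi\in C_c^\infty(\R)$ orthogonal to $1,x,x^2$
in $L^2(\varphi)$. Consider i.i.d.\ samples with densities $\varphi$ and
$(1+\theta n^{-1/2}\psi)\varphi$. Both belong to $\calP$ for large $n$, and
their total variation distance is $O(\theta)$. Now apply (\ref{trans}) with
$G=\Phi$ and the compactly supported function
$J(x)=\int_{-\infty}^x\psi\varphi$.\qed

\subsection{Proof of Theorem \ref{thm-sym}}

The following lemma and its proof are due to Han and Niles-Weed \cite{HNW}.
We include the short argument for completeness.

\begin{lem}\label{perm}
Let $q_1,\ldots,q_n$ be densities with average $\bar q$, and assume that
$\eta=n^{-1}\sum_t\chi^2(q_t\|\bar q)<1$. Let $Q$ be the law of independent
draws from $q_1,\ldots,q_n$, listed in uniformly random order. Then
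$\chi^2(Q\|\bar q^{\otimes n})\le\eta/(1-\eta)$.
\end{lem}

\begin{proof}
Let $M_{st}=\int q_sq_t/\bar q$. Expanding the square gives
$1+\chi^2(Q\|\bar q^{\otimes n})={\rm per}(M)/n!$. The matrix $M/n$ is
positive semidefinite, with row sums $1$ and trace $1+\eta$. So its
eigenvalues are $\lambda_1=1$ and nonnegative $\lambda_2,\ldots,\lambda_n$
with sum $\eta$. Let $\xi$ be a circular complex Gaussian vector with
covariance $M$, and let $E_i$ be independent standard exponential variables.
By Wick's formula and the arithmetic-geometric mean inequality,
\[
{\rm per}(M)=\E\prod_t|\xi_t|^2\le\E\Big(\sum_i\lambda_iE_i\Big)^n
=n!\sum_{k_1+\cdots+k_n=n}\ \prod_i\lambda_i^{k_i}.
\]
The last sum is at most $\prod_{i\ge2}(1-\lambda_i)^{-1}\le(1-\eta)^{-1}$.
\end{proof}

\begin{lem}\label{shift}
Let the $\epsilon_i$ be standard normal, and put
$\ell_t=n^{-1/2}\sum_k\Lambda(k/n)\epsilon_{t-k}$. Let $V_n\in\R^p$ consist of
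the first $p$ cumulants of the empirical law of $\ell_1,\ldots,\ell_n$. Then
\[
\lim_{y\to0}\ \limsup_{n\to\infty}\ \TV(V_n,V_n+y)=0,
\]
where $\TV$ denotes the total variation distance between the laws.
\end{lem}

\begin{proof}
We use \cite[Theorem 4.1]{NNP}. It concerns centered random vectors with
components in a fixed finite sum of Wiener chaoses. If such vectors converge
in law, and the expected determinants of their Malliavin matrices are bounded
away from zero, then the limit has a density and the convergence holds in
total variation.

Realize $\epsilon_i=\sqrt n\,(W(i/n)-W((i-1)/n))$ with a two-sided Brownian
motion $W$. Put $\ell(x)=\int\Lambda(x-u)\,dW(u)$. This is a continuous
Gaussian process, and
$\sup_{0<x\le1}\|\ell_{\lceil nx\rceil}-\ell(x)\|_2\to0$. Hence $V_n\to V$ in
$L^2$, where $V$ is the vector of cumulants corresponding to the moments
$M_j=\int_0^1\ell(x)^jdx$, $j\le p$. All components lie in the chaoses of
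order at most $p$. Their Malliavin derivatives therefore converge in every
$L^q$, and so the expected determinants converge.

We claim that the Malliavin derivatives of $M_1,\ldots,M_p$ are almost surely
linearly independent. A nontrivial linear relation between them reads
\[
\int_0^1R(\ell(x))\Lambda(x-\cdot)\,dx=0
\]
for a nonzero polynomial $R$. Two nonzero compactly supported functions have a
nonzero convolution, since their Fourier transforms are entire. So
$R(\ell(x))=0$ on $[0,1]$, and by continuity $\ell$ is constant there. This
event has probability zero, because $\ell(1)-\ell(0)$ is a nondegenerate
normal variable.

The map from moments to cumulants has a unit triangular Jacobian. Thus the
Malliavin matrix of $V$ has an almost surely positive determinant. Apply the
quoted theorem to $V_n-\E V_n$, and recall that $\E V_n\to\E V$. It follows
that $V$ has a density and that $\TV(V_n,V)\to0$. The lemma follows from the
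continuity of translations in $L^1(\R^p)$.
\end{proof}

\emph{The two processes.} Let $\zeta$ be a bounded random variable whose
moments agree with those of $N(0,1)$ up to order $r-1$, but not at order $r$.
To obtain one, take the Gauss--Hermite rule with $r+1$ nodes. Perturb its
weights by a small vector that annihilates $1,x,\ldots,x^{r-1}$ but not $x^r$.

Fix a small $\theta>0$, to be chosen below, and put $s=\theta n^{-D/2}$. Let
$\mu=0$, $c_0=1$, and $c_k=n^{-\beta}\Lambda(k/n)$ for $k\ge1$. Let
\[
\epsilon_t=\sqrt{1-s^2}\,N_t+s\zeta_t,
\]
where all the variables are independent and the $N_t$ are standard normal.
Under $P_n$ the $\zeta_t$ are standard normal, and under $P_n'$ they are
copies of $\zeta$. Both processes satisfy (A1)--(A3) for large $n$.

The marginal cumulants of order less than $r$ agree. Since
$\sum_kc_k^j\to1$ for $j\ge2$, under $P_n'$ we have
$\kappa_r\sim s^r\kappa_r(\zeta)$. Apply Taylor's formula to the distribution
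function of the Gaussian part $\sqrt{1-s^2}\sum_kc_kN_{-k}$, and subtract the
same expansion under $P_n$. The standardized marginal of $P_n'$ is then seen
to be
\[
\Phi+(-1)^rs^r\kappa_r(\zeta)\Phi^{(r)}/r!+o(s^r).
\]
The ratio $\Phi^{(r)}/\Phi'$ is a polynomial of degree $r-1\ge2$, so
(\ref{trans}) applies. This proves the first two assertions, with $\delta$
depending on $\theta$.

For the third assertion, write
\[
Y_t=\epsilon_t+B_t,\qquad
B_t=n^{-\beta}\sum_k\Lambda(k/n)\epsilon_{t-k},\qquad1\le t\le n.
\]
The vector $B=(B_1,\ldots,B_n)$ depends only on the $\epsilon_i$ with
$-3n<i\le0$. It is therefore independent of $\epsilon_1,\ldots,\epsilon_n$.

\emph{Step 1: $B$ may be taken Gaussian.} By \cite{KMT}, $3n$ independent
copies of $\zeta$ can be coupled with independent standard normal variables
so that the partial sums differ by $O_P(\log n)$ uniformly. Summation by parts
then couples the vectors $B$ under $P_n$ and $P_n'$ so that their coordinates
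differ by $O_P(n^{-\beta}\log n)$ uniformly. Since $\beta>1/2$, their
Euclidean distance is $o_P(1)$. The sample contains the independent Gaussian
term $\sqrt{1-s^2}(N_1,\ldots,N_n)$. So replacing one vector $B$ by the other
changes the law of the sample by $o(1)$ in total variation.

From now on, $B$ has the law of $n^{-D/2}(\ell_1,\ldots,\ell_n)$ under both
hypotheses. With probability tending to one,
\begin{equation}\label{Bmax}
\max_t|B_t|\le\varepsilon:=n^{-D/2}\log n.
\end{equation}

\emph{Step 2: given $B$, the unordered sample is nearly i.i.d.} Let $q_t$ be
the conditional density of $Y_t$. Convexity and the data processing inequality
reduce the $\chi^2$ divergence to that between two normal laws. On the event
(\ref{Bmax}) they give
\[
\chi^2(q_t\|\bar q)\le\max_{t'}\chi^2(q_t\|q_{t'})
\le\exp\{4\varepsilon^2/(1-s^2)\}-1\to0.
\]
By Lemma \ref{perm}, the conditional law of $F_n$ is within $o(1)$, in total
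variation, of the law of the empirical distribution function of an i.i.d.\
sample from
\begin{equation}\label{mix}
N(0,1-s^2)*\nu,\qquad\nu=\nu_B*{\rm law}(s\zeta_0).
\end{equation}
Here $\nu_B$ is the empirical law of $B_1,\ldots,B_n$.

\emph{Step 3: matching the cumulants.} Put $y_1=y_2=0$ and
$y_j=\theta^j\kappa_j(\zeta)$ for $3\le j\le p$. By Lemma \ref{shift}, we can
fix $\theta$ so small that $\TV(V_n,V_n+y)\le\alpha/2$ for large $n$. Take a
maximal coupling of these two laws, and extend it to the underlying vectors
through their conditional distributions. This gives two copies $B$ and $B'$ of
the Gaussian vector such that, with probability at least $1-\alpha/2$,
\[
\kappa_j(\nu_B)=\kappa_j(\nu_{B'})+n^{-jD/2}y_j,\qquad j\le p.
\]
Use $B$ under $P_n$ and $B'$ under $P_n'$. On this event, the two mixing laws
$\nu$ and $\nu'$ in (\ref{mix}) have the same first $p$ moments.

\emph{Step 4: comparing the mixtures.} Assume in addition that $B$ and $B'$
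satisfy (\ref{Bmax}). Center $\nu$ and $\nu'$ at their common mean, and divide
by $\sqrt{1-s^2}$. The resulting moments $m_j$ and $m_j'$ are at most
$(C\varepsilon)^j\sqrt{j!}$ in absolute value. The mixture densities become
\[
f=\varphi\sum_jm_jH_j/j!,\qquad f'=\varphi\sum_jm_j'H_j/j!,
\]
where the $H_j$ are the Hermite polynomials. Jensen's inequality gives
$f\ge\varphi e^{-m_2/2}$. By orthogonality,
\[
\chi^2(f'\|f)\le e^{m_2/2}\sum_{j>p}\frac{(m_j-m_j')^2}{j!}
\le C\varepsilon^{2p+2}=o(1/n),
\]
because $(p+1)D>1$. So the two i.i.d.\ samples of size $n$ are within $o(1)$
in total variation.

Together, the four steps bound the total variation distance between the two
laws of $F_n$ by $\alpha/2+o(1)$.\qed

\subsection{Proof of Corollary \ref{cor-sym}}

The lower bounds follow from Theorem \ref{thm-sym} by the usual two-point
argument. The upper bound for $k_{n,r}$ is part of Proposition
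\ref{reduction}. It remains to give a symmetric test of normality with
separation $a_{n,3}\asymp n^{-3D/2}$.

Put $R=F-\Phi_{\kappa_1,\kappa_2}$ and
$T_n=\|F_n-\Phi_{k_{n,1},k_{n,2}}\|$. Proposition \ref{reduction}, Lemma
\ref{kernel}(iii) and (\ref{normal}) give
\[
T_n=\|R^{e_1,e_2}\|+O_P(a_{n,3}).
\]
Under the hypothesis $R=0$, so $T_n=O_P(a_{n,3})$. In general, convolving
$R^{e_1,e_2}$ with $\nu_{(-e_1,-e_2,0,\ldots,0)}$ and using Lemma \ref{kernel}
gives $\|R\|\le CT_n+O_P(a_{n,3})$. Hence the test that rejects when $T_n$
exceeds a large multiple of $a_{n,3}$ has the required level and power.\qed

\end{document}
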